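# Curve-Phase Formations around Analytic Closed Curves without Absolute Position, Compass or Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which formations on a non-circular closed curve can be stabilized by unit-speed unicycles that measure only the relative poses of their neighbors and have no absolute position, compass, clock, messages or internal state. The curve is simple, real-analytic and prescribed up to a rigid motion. The turn-rate limit is any number above its largest absolute curvature. We prove that a curve-phase pattern can be stabilized by smooth, agent-specific laws of this kind if and only if the sensing digraph is rooted and, along the formation, each agent's required turn rate is a smooth function of its measurements. In that case the local exponential rate can be prescribed, and the law can be chosen so that its region of attraction has probability arbitrarily close to one under any given density of initial conditions. For the balanced pattern, the conditions hold on every such curve with sufficiently many agents on an undirected ring, and on generic curves with three or more agents on a directed ring. For the synchronized pattern they never hold. The proof establishes existence and gives no bounds on the gains.

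## I. Introduction

Vehicles that patrol a boundary or sample a field are often required to circulate along a closed curve with prescribed spacing. Under water, indoors or under jamming, a vehicle may know little beyond where its neighbors are and which way they point, as seen from its own body frame. It is therefore important to know which formations this information can support.

For constant-speed vehicles, the theory of such feedback is built around circles and lines. Justh and Krishnaprasad [2] showed that parallel motion and motion on a common circle are the only relative equilibria. These motions have been stabilized with phase potentials [3], cyclic pursuit [4], [6], and feedback over directed graphs [5]. Particular pursuit laws also produce periodic changes of shape [7], with paths that are dictated by the law.

However, designs for a *prescribed* non-circular curve use further resources. Paley, Leonard and Sepulchre [8] locate an agent on a convex loop through its heading in a common frame. Zhang and Leonard [9] use its position relative to the curve. Hegde and Jain [1] study synchronization and balancing on non-convex polar curves, with bounded trajectories and saturated inputs. They observe that the heading no longer identifies a point of such a curve, and they give each agent an internal phase variable in addition to its absolute position and heading. Guiding vector fields also use positions relative to the path [10], [11], and their recent version in relative coordinates [12] retains a common orientation and a shared path parameter.

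The observation in [1] raises the question of where the phase must be stored. We show that it can be stored in the shape of the team. As the agents move along a non-circular curve their relative poses change, and each agent can read its required turn rate from them. The difficulty is stability. The readings couple the agents through gains that cannot be made small, and no internal state is available to filter them.

*Contributions:* We consider real-analytic, non-circular, simple closed curves, prescribed up to a rigid motion, with a turn-rate limit strictly above the largest absolute curvature.

1. We give a necessary and sufficient condition for stabilizing a curve-phase pattern by smooth memoryless feedback of relative poses on a fixed digraph (Theorem 2). The digraph must be rooted, and the pattern must be *readable*, which only means that some such feedback maintains it from exact initial conditions. Agent-specific laws then achieve any local exponential rate and any probability of convergence below one, for a given density of initial conditions.
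2. We establish readability in several general situations (Theorem 1). In particular, on **every** such curve, the balanced pattern of sufficiently many agents can be stabilized when each agent sees its two ring neighbors. On generic curves, one neighbor suffices for three or more agents. Synchronization is impossible on every graph.
3. Converging teams approach one fixed copy of the curve, and teams that start close enough to the formation remain in a given tube around that copy (Theorem 3).

To our knowledge, these are the first results that stabilize general prescribed closed curves with this information alone. The local part of the proof treats the phase dependence of the law as a time-varying output gain, as in Brockett's problem [13] and its decentralized versions [14], [15]. The idea of removing one state direction at a time by such gains comes from discrete-time nullification [16]. The version needed here is proved in full.

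*Paper Structure:* Section II gives the model and two tools. Section III studies readability. Section IV proves the main theorem, and Section V bounds the trajectories. Section VI treats polar roses, and Section VII concludes.

## II. System Description and Background Results

This section fixes notation, describes the admissible laws, and records two lemmas.

### A. Preliminaries

The plane is $\mathbb C$, with $\langle z,w\rangle=\Re(\bar zw)$. Smooth means $C^\infty$. A pose $g=(r,\theta)$ is identified with the rigid motion $z\mapsto r+e^{i\theta}z$ in $SE(2)$. Distances on manifolds refer to fixed Riemannian metrics.

The sensing digraph $\mathcal G$ on $N\ge2$ agents has an edge $k\to j$ when agent $k$ sees agent $j\ne k$. We then write $j\in\mathcal N_k$. The digraph is *rooted* if some agent can be reached from all others along edges. Equivalently, exactly one strongly connected component has no outgoing edge.

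Throughout, $\mathcal C$ is a real-analytic simple closed curve that is not a circle. It has perimeter $L$, arc-length parametrization $\gamma$, unit tangent $\gamma'=e^{i\mu}$ and curvature $\kappa=\mu'$. We put $\Gamma=(\gamma,\mu)\in SE(2)$. Let $P$ be the least period of $\kappa$. Then $L/P$ is an integer, and $\Gamma(\cdot+P)$ is the image of $\Gamma$ under a fixed rigid motion. We assume $u_{\max}>\max|\kappa|$.

### B. System model

The agents obey
$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=u_k,\qquad |u_k|<u_{\max}.\tag{1}$$
The pose of agent $j$ seen by agent $k$ is $g_k^{-1}g_j=(p_{kj},\chi_{kj})$, where $p_{kj}=e^{-i\theta_k}(r_j-r_k)$ and $\chi_{kj}=\theta_j-\theta_k$. It satisfies
$$\dot p_{kj}=e^{i\chi_{kj}}-1-iu_kp_{kj},\qquad \dot\chi_{kj}=u_j-u_k.\tag{2}$$
The set on which both right-hand sides vanish has codimension at least two in the variables $(p_{kj},\chi_{kj},u_k,u_j)$. Indeed, on this set $u_j=u_k$, and either $u_k=0$ or $p_{kj}$ is determined by the other variables.

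The *shape* of the team is $x=(g_1^{-1}g_k)_{k\ge2}\in\mathcal X=SE(2)^{N-1}$. The *view* of agent $k$ is $y_k=(g_k^{-1}g_j)_{j\in\mathcal N_k}$. The map $x\mapsto y_k$ is a submersion. A *steering law* is a family of smooth functions
$$u_k=F_k(y_k),\qquad |F_k|<u_{\max}.\tag{3}$$
Every steering law induces a complete flow on $\mathcal X$.

A *pattern* is a list of offsets $a_1,\dots,a_N\in\mathbb R/L\mathbb Z$. A subscript $k$ on a function along the curve denotes the shift by $a_k$, so that $\kappa_k(t)=\kappa(t+a_k)$. The *formation* is the motion
$$g_k(t)=\Gamma_k(t),\qquad k=1,\dots,N,\tag{4}$$
up to a common rigid motion and a time shift. Its curve-phases, in the sense of [1], [8], are $\psi_k=2\pi(t+a_k)/L$. The pattern is *synchronized* if all offsets agree. By the *balanced* pattern we mean the equally spaced one, $a_k=kL/N$.

The shape $x^*(t)$ of (4) and the views $Y_k(t)=y_k(x^*(t))$ are $P$-periodic. We write $\mathcal O=x^*(\mathbb R)$. When (4) is a closed-loop solution, $\mathcal O$ is called *exponentially stable with rate $\lambda$* if its nontrivial Floquet multipliers have modulus less than $e^{-\lambda P}$.

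### C. General position and persistence

Let $(\delta r,\delta\theta)$ be a variation of a solution of (1), and let $v$ be the variation of its input. Put $\eta=(\delta r-i\,\delta\theta\,r,\ \delta\theta)\in\mathbb C\times\mathbb R$. This is the infinitesimal rigid motion that produces the variation of the pose. Differentiation gives
$$\dot\eta=bv,\qquad b=(-ir,1).\tag{5}$$
The vectors $b(t)$ span $\mathbb R^3$ on every interval on which the path is not straight. The variation of $g_k^{-1}g_j$ is an invertible linear image of $\eta_j-\eta_k$. Along $\mathcal C$, a time shift corresponds to
$$\xi=(e^{i\mu}-i\kappa\gamma,\ \kappa),\qquad \xi'=\kappa'b.\tag{6}$$

We say that a set has codimension at least $d$ if it is covered by countably many smooth images of manifolds whose dimension is at least $d$ below that of the ambient space.

**Lemma 1.** *Let the agents follow smooth inputs on $[0,T]$ whose zeros have finite order. Let $m\in\{1,2\}$, and let $I$ be a compact set of $m$-tuples of distinct times in $(0,T)$. Consider a condition of codimension at least $m+1$ on the poses and inputs at $m$ times. Then there are arbitrarily $C^\infty$-small perturbations of the inputs, compactly supported in $(0,T)$ and preserving the final poses, after which the condition holds at no tuple of $I$.*

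*Proof.* Mark the times of one tuple and the time $T$. By (5), variations supported between consecutive marked times change each $\eta_k$ by an arbitrary amount. The values of the inputs at the interior marked times can be varied independently of these changes.

By compactness, one finite-dimensional space of perturbations makes the map to all these poses and inputs a submersion near zero, for every tuple in $I$. Fixing the final poses leaves a manifold of perturbations on which the map to the remaining data is still a submersion. The pairs (perturbation, tuple) that satisfy the condition have codimension at least $m+1$. Their projection to the manifold of perturbations therefore has measure zero. ∎

**Lemma 2** ([17], [18]). *Let $\Lambda$ be an embedded circle of equilibria of a smooth vector field. Suppose that at each of its points all eigenvalues but one have negative real part. Then there are a neighborhood $U$ of $\Lambda$ and constants $C,\alpha>0$ with the following properties.*

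*Every smooth field that is sufficiently $C^1$-close near $\Lambda$ has an invariant $C^1$ circle $\Lambda'$. This circle depends continuously on the field in the $C^1$ topology, and equals $\Lambda$ for the original field. For each $z\in U$ there is $z'\in\Lambda'$ such that the orbits of $z$ and $z'$ are within $Ce^{-\alpha t}\operatorname{dist}(z,\Lambda')$ of each other for all $t\ge0$.*

## III. Curve-Phase Patterns and Their Readability

This section examines when the view of an agent determines the turn rate it needs.

**Definition 1.** A pattern is *readable* on $\mathcal G$ if, for each $k$, there is a smooth function $f_k$ with $f_k(Y_k(t))=\kappa_k(t)$ for all $t$.

A sufficient condition is that every $Y_k$ embeds the circle $\mathbb R/P\mathbb Z$. Adding edges preserves readability. Since $\kappa$ is not constant, readability forces every agent to have a neighbor with a different offset. The curve $Y_k$ plays a role similar to that of the invariant signature curves of object recognition [19].

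**Theorem 1.** *For analytic, non-circular, simple closed curves, the following statements hold.*

*i) For every $\mathcal C$ there is $N_0$ such that, for all $N\ge N_0$, the balanced pattern is readable whenever each agent $k$ sees the agents $k\pm1 \pmod N$.*

*ii) If every agent has at least two neighbors, then for every $\mathcal C$ almost every pattern is readable.*

*iii) Fix the curve-phase differences. If every agent has a neighbor whose curve-phase differs from its own by neither $0$ nor $\pi$, then the pattern is readable for a $C^2$-open and dense set of curves.*

*iv) The synchronized pattern is never readable. The balanced pattern of two agents is readable only if $\mathcal C$ is centrally symmetric.*

*Proof.* Consider an agent at arc length $t_0=s$ with neighbors at $t_1=s+a$ and $t_2=s+\tilde a$, the three points being distinct. Its views at $s$ and $s+c$ agree exactly when some rigid motion $z\mapsto e^{i\varphi}z+w$ satisfies
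$$e^{i\varphi}\gamma(t_j)+w=\gamma(t_j+c),\qquad e^{i\varphi}\gamma'(t_j)=\gamma'(t_j+c),\qquad j=0,1,2.\tag{7}$$
Suppose that (7) holds along a smooth one-parameter family in which $0<c<P$ and some $t_j$ is not constant. Let a dot denote the derivative along the family. Differentiating the first equation and using the second gives
$$i\dot\varphi\,\gamma(t_j)+e^{-i\varphi}\dot w=\dot c\,\gamma'(t_j),\qquad j=0,1,2.\tag{8}$$

We claim that *$c$ cannot be constant along such a family.* If it were, (8) at two distinct points would give $\dot\varphi=\dot w=0$. A fixed rigid motion would then carry $\gamma(t)$ to $\gamma(t+c)$ for all $t$ in an interval. By analyticity $c$ would be a period of $\kappa$, which is impossible.

i) Take $\tilde a=-a$. We show that the view is an embedding for all small $a>0$.

If its derivative vanishes at $s$, then (2) gives $\kappa(s-a)=\kappa(s)=\kappa(s+a)$. By Rolle's theorem, $\kappa'$ has two zeros less than $2a$ apart. This fails for small $a$, because $\kappa'$ has finitely many zeros per period.

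Suppose that injectivity fails for arbitrarily small $a$. The solutions $(s,c,a)$ of (7) with $a>0$ and $0<c<P$ form a semianalytic set whose closure meets $\{a=0\}$. The curve selection lemma [20] gives an analytic arc in this set along which $a\to0$. Some $t_j$ is then not constant. By the claim and analyticity, we may shorten the arc so that $\dot c$ never vanishes and $\dot\varphi$ vanishes either identically or nowhere.

If $\dot\varphi\equiv0$, then (8) shows that the three tangents are equal. For small $a$, the three values $\mu(t_j)$ are then equal, and $\kappa$ has two zeros less than $2a$ apart. This again fails for small $a$.

If $\dot\varphi\neq0$, then (8) reads $\gamma(t_j)-o=-iR\gamma'(t_j)$, where $R=\dot c/\dot\varphi$ and $o$ does not depend on $j$. Differentiating $|\gamma(t_j)-o|^2=R^2$ gives
$$\langle\gamma(t_j)-o,\dot o\rangle=-R\dot R,\qquad j=0,1,2.$$
Three distinct points of a circle are not collinear, so $\dot o=0$ and $\dot R=0$. A fixed circle thus contains an arc of $\mathcal C$. By analyticity $\mathcal C$ is that circle, a contradiction.

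ii) The solutions $(s,c,a,\tilde a)$ of (7), with $0<c<P$ and distinct points, form a countable union of analytic submanifolds [20]. Suppose that their projection to the $(a,\tilde a)$-plane has positive measure. By Sard's theorem, the projection has a smooth local section $(s,c)(a,\tilde a)$. The function $c$ of two variables is constant along some nontrivial smooth arc, which contradicts the claim.

Apply the same argument to the solutions of $\kappa(s)=\kappa(s+a)=\kappa(s+\tilde a)$, now along an arc on which $s$ is constant. A projection of positive measure would make $\kappa$ constant on an interval. Hence the view is an injective immersion for almost every $(a,\tilde a)$.

iii) Let $a$ be a fixed fraction of $L$ with $2a\notin L\mathbb Z$. It suffices to show that $h(t)=\Gamma(t)^{-1}\Gamma(t+a)$ embeds $\mathbb R/L\mathbb Z$ for an open and dense set of smooth curves, since analytic curves are dense among smooth ones. Openness follows from (2).

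For density, perturb the curvature of an analytic curve while keeping the curve closed. The proof of Lemma 1 applies to the arcs between marked points. Thus the curvatures at distinct marked points, and the poses there up to a common rigid motion, vary independently.

The condition $h'(t)=0$ has codimension at least two, so a first perturbation makes $h$ an immersion. Then $h(t)\ne h(t')$ for all sufficiently close $t\neq t'$, and this persists under small perturbations. For the remaining pairs, the sets $\{t,t+a\}$ and $\{t',t'+a\}$ share at most one point, so $h(t)$ and $h(t')$ vary independently. Their equality has codimension three, and a second perturbation removes it.

iv) In the synchronized pattern all views are constant, while $\kappa$ is not.

For two balanced agents, $\chi(t)=\mu(t+L/2)-\mu(t)$ satisfies $\chi(t)+\chi(t+L/2)=\pm2\pi$ by Hopf's Umlaufsatz. At some time the relative pose is therefore a half-turn, which is its own inverse. Since $x^*(t+L/2)=x^*(t)^{-1}$, the shape recurs after time $L/2$. If the pattern is readable, $x^*$ solves an autonomous smooth equation. Then $x^*$, and with it $\kappa$, has period $L/2$, so $\mathcal C$ is centrally symmetric. ∎

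A readable view may have self-intersections. The next lemma provides an interval that is free of all degeneracies.

**Lemma 3.** *For a readable pattern there is a compact interval $J$ of positive length such that, for all $t\in J$ and all $k$:*

*a) $\kappa_k(t)\ne0$ and $\kappa_k'(t)\neq0$;*

*b) $\xi_j(t)-\xi_k(t)$ and $b_j(t)$ are linearly independent for every $j$ with $a_j\ne a_k$;*

*c) $Y_k'(t)\ne0$, and $Y_k(t')=Y_k(t)$ only if $t'\equiv t\pmod P$.*

*Proof.* Along the formation, (2) and (6) give
$$\xi_j-\xi_k-(\kappa_j-\kappa_k)b_j=(e^{i\mu_k}\dot p_{kj},\,0).$$
Hence b) is equivalent to $\dot p_{kj}\ne0$. If $p_{kj}$ were constant, it would be nonzero because $\mathcal C$ is simple. Equation (2) would then give $|1+i\kappa_kp_{kj}|=1$, which leaves at most two values for $\kappa_k$. Thus, by analyticity, a) and b) fail at only finitely many times per period. Choose a compact interval on which both hold. There $Y_k'\neq0$ as well.

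It remains to show that only finitely many times of this interval violate c). Otherwise, for some $k$, there are distinct $t_n\to t$ and times $t_n'\to t'$ with $Y_k(t_n')=Y_k(t_n)$ and $t_n'\not\equiv t_n$. Local injectivity at $t$ gives $t'\not\equiv t$.

Let $p=p_{kj}$ for a neighbor with $a_j\ne a_k$. By (2) and readability, $\dot p$ is a function of $Y_k$. Hence $\dot p(t')=\dot p(t)\ne0$. Inverting a suitable real coordinate of $p$ gives an analytic map $\phi$ near $t$ with $\phi(t_n)=t_n'$ for large $n$. The identity theorem yields $Y_k\circ\phi=Y_k$.

Both $p\circ\phi=p$ and $\dot p\circ\phi=\dot p$ now hold, so $\phi'=1$. Readability also gives $\kappa_k\circ\phi=\kappa_k$. Thus $t'-t$ is a period of $\kappa$, a contradiction. ∎

## IV. Control Design

This section shows that readability and rootedness are the only obstacles to stabilization.

**Theorem 2.** *Let $\mathcal C$ be an analytic, non-circular, simple closed curve, and let $u_{\max}>\max|\kappa|$. For any pattern and any digraph $\mathcal G$, the following are equivalent.*

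*i) Under some steering law, (4) is a solution and $\mathcal O$ attracts a neighborhood of itself.*

*ii) $\mathcal G$ is rooted and the pattern is readable.*

*iii) For all $\lambda,\beta>0$ and every absolutely continuous probability measure $\mathbb P$ on $\mathcal X$, there is a steering law under which (4) is a solution, $\mathcal O$ is exponentially stable with rate $\lambda$, and its region of attraction has probability greater than $1-\beta$.*

Together with Theorem 1, this gives the following consequence.

**Corollary 1.** *For the balanced pattern, statement iii) holds on the undirected ring for every such curve and all $N\ge N_0(\mathcal C)$. For each $N\ge3$, it holds on the directed ring for an open and dense set of curves. For the synchronized pattern, statement i) fails on every digraph.*

We prepare the proof with three lemmas. The first stabilizes the formation locally. The second gathers most initial conditions near a single orbit. The third connects that orbit to the formation by a motion in which no agent has the same view twice, so that the motion can be stored in a memoryless law.

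**Definition 2.** Let a motion be defined on an interval, with views $y_k(t)$. A time $t$ is *fresh* if, for every $k$, $\dot y_k(t)\ne0$ and, for every $\tau>0$, the point $y_k(t)$ lies outside the closure of $\{y_k(t'):|t'-t|\ge\tau\}$. Here $t'$ ranges over the interval of definition.

### A. Local stabilization

**Lemma 4.** *Under ii), for every $\lambda>0$ there is a steering law $F^{\rm loc}$ under which (4) is a solution and $\mathcal O$ is exponentially stable with rate $\lambda$. Moreover, every neighborhood of $\mathcal O$ contains a solution $x^+(t)$, $t\ge0$, that converges to $\mathcal O$, has nonzero inputs at $t=0$, and has $0$ as a fresh time.*

*Proof.* **Step 1: Available gains.** Put $z_k=(\eta_j-\eta_k)_{j\in\mathcal N_k}$ and $d_k=(\xi_j-\xi_k)_{j\in\mathcal N_k}$. These represent the variation of the view and the tangent $Y_k'$. Under the functions $f_k$ of Definition 1, the linearization along (4) has the form
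$$\dot\eta_k=b_kv_k,\qquad v_k=K_k(t)z_k,\qquad K_kd_k=\kappa_k'.\tag{9}$$

We may add to $K_k$ any smooth row $\tilde K_k(t)$ that has compact support in the interior of $J$ and satisfies $\tilde K_kd_k=0$. Indeed, by Lemma 3c), tubular coordinates give a smooth function that vanishes on the curve $Y_k$, has differential $\tilde K_k$ along $Y_k(J)$, and is zero near the rest of that curve. Add this function to $f_k$. Then compose with a smooth saturation into $(-u_{\max},u_{\max})$ that is the identity near the range of $\kappa$. The result is a steering law with the desired linearization.

Transition matrices depend continuously on the gains in $L^1$. We may therefore work with bounded, piecewise continuous $\tilde K_k$.

Rigid motions and time shifts give the *neutral* solutions $\eta_k=\eta_0+\alpha\xi_k$, with constant $\eta_0$ and $\alpha$. We consider transition maps modulo these solutions, and call any limit of such maps *attainable*. Attainable maps on consecutive intervals can be composed. We will show that the zero map is attainable on $J$.

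Order the strongly connected components as $S_1,\dots,S_m$, so that edges leaving a component lead to earlier ones. By rootedness, every component except $S_1$ has such an edge. System (9) is block triangular in this order. By the *state* of $S_1$ we mean $(\eta_k)_{k\in S_1}$ modulo neutral solutions. By the state of another component $S$ we mean $(\eta_k)_{k\in S}$, with $\eta=0$ on the earlier components. These states carry the diagonal blocks of the transition map.

**Step 2: Exciting a component.** Call agent $k$ *excited* at time $t$ if $z_k(t)\notin\mathbb Rd_k(t)$. Let $z_k^\perp$ be the component of $z_k$ orthogonal to $d_k$. If agent $k$ stays excited along a solution with an open-loop input $v_k$, then that input is reproduced on this solution by the gain
$$\tilde K_k=(v_k-K_kz_k)\,(z_k^\perp)^{T}/|z_k^\perp|^2.\tag{10}$$

Suppose instead that agent $k$ is unexcited throughout an interval on which the inputs are continuous. Then $z_k=\alpha_k(t)d_k$ and $v_k=\alpha_k\kappa_k'$. Differentiating $\eta_j-\eta_k=\alpha_k(\xi_j-\xi_k)$ gives
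$$b_j(v_j-\alpha_k\kappa_j')=\dot\alpha_k(\xi_j-\xi_k),\qquad j\in\mathcal N_k.$$
Apply Lemma 3b) to a neighbor with $a_j\ne a_k$. We obtain
$$\alpha_k\text{ is constant},\qquad v_j=\alpha_k\kappa_j'\quad\text{for all }j\in\mathcal N_k.\tag{11}$$

Take a nonzero state of a component $S$ and use the unmodified gains. We claim that some agent of $S$ is excited within an arbitrarily short time. Otherwise, (11) and $\kappa_j'\ne0$ show that all $\alpha_k$, $k\in S$, have a common value $\alpha$. If $S=S_1$, the state is then neutral. If $S\ne S_1$, some edge leads to an agent with $\eta_j=0$ and $v_j=0$. Then $\alpha=0$, and $\eta$ vanishes on $S$. Both conclusions contradict the choice of the state.

Next, suppose that $j\in S$ is excited and is seen by an unexcited agent $k\in S$. For a short time, use (10) to apply $v_j=t\kappa_j'(t)$. By (11), agent $k$ is excited at arbitrarily early times. The agents that were already excited remain so by continuity. By strong connectivity, all agents of $S$ can thus be excited simultaneously within an arbitrarily short time. The argument applies equally in backward time.

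**Step 3: Steering one state.** On any subinterval of $J$, every nonzero state of $S$ can be carried to every other nonzero state by suitable gains. By Step 2, applied forward at the start and backward at the end, it suffices to join two states in which all agents of $S$ are excited.

By (5) and Lemma 3a), smooth open-loop inputs join representatives of these states. All agents remain excited on short initial and final intervals. By changing the inputs only there, we can shift $(\eta_k)_{k\in S}$ on the middle interval by any small constant vector, keeping both endpoints.

This shift changes $z_k$ through a linear map of rank at least three. Agent $k$ loses excitation on the middle interval only if the change belongs to the two-parameter set $\{\alpha d_k(t)-z_k(t)\}$. Almost every small shift therefore keeps all agents excited throughout. Formula (10) then realizes the inputs by gains.

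**Step 4: Annihilating all states.** Fix $k\in S$. Let $\mathbf b(t)$ be the vector with $\eta_k=b_k(t)$ and all other entries zero. By Lemma 3b), with the roles of $j$ and $k$ exchanged, $\mathbf b$ excites agent $k$. In particular, it is a nonzero state. Choose a smooth row $c(t)$ with $cd_k=0$ and $cz_k(\mathbf b)=1$.

Add the gain $-n^2c$ on $[t_1-1/n,t_1]$. With $\zeta=cz_k$, we have on this interval
$$\dot\zeta=-n^2\zeta+O(|\eta|),\qquad \frac{d}{dt}(\eta-\mathbf b\zeta)=O(|\eta|),$$
uniformly in $n$. Gronwall's inequality bounds $\eta$ uniformly. As $n\to\infty$, the effect of the added gain therefore tends to the projection $\eta\mapsto\eta-\mathbf b\zeta$ at time $t_1$. This projection annihilates $\mathbf b(t_1)$.

By Step 3, any nonzero state of $S$ can first be carried to $\mathbf b(t_1)$. It is therefore annihilated by the diagonal block of an attainable map, on any subinterval. Repeat this on consecutive subintervals, each time choosing a nonzero state in the range of the product obtained so far. The rank drops each time, so the block of $S$ becomes zero after finitely many steps. Doing this for $S_1,\dots,S_m$ in order gives, by triangularity, the zero map.

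Let $t_0$ be the left endpoint of $J$, and take a Poincaré section orthogonal to $\mathcal O$ at $x^*(t_0)$. The gains on the rest of the period are fixed. Hence, for any $\vartheta>0$, we can choose smooth gains for which the derivative of the return map has norm less than $\vartheta$. Taking $\vartheta<e^{-\lambda P}$ proves the first assertion.

**Step 5: A fresh arrival.** Choose a unit vector tangent to the section that excites every agent. This is possible because each $y_k$ is a submersion. Start $x^+$ on the section at distance $\rho$ in this direction. For small $\rho$, the solution converges to $\mathcal O$ and stays within $O(\rho)$ of it. Its initial inputs and view velocities are nonzero. By Lemma 3c), each initial view has distance at least $c_0\rho$ from the curve $Y_k$, where $c_0>0$ does not depend on the gains.

Suppose that, along a sequence $\rho\to0$, some view returns to its initial value at a time $t_\rho>0$. Lemma 3c) forces $x^+(t_\rho)\to x^*(t_0)$. Hence $t_\rho$ is within $o(1)$ of a crossing of the section. This is not the initial crossing, because $Y_k'(t_0)\ne0$.

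For $\vartheta<1/2$, every later crossing is within $2\vartheta\rho$ of $x^*(t_0)$. The view at $t_\rho$ is therefore within $C_0\vartheta\rho$ of $Y_k$, where $C_0$ does not depend on the gains. Choosing also $\vartheta<c_0/C_0$ gives a contradiction. Finally, the limit points of the views as $t\to\infty$ lie on $Y_k$. Thus $0$ is fresh for all small $\rho$. ∎

### B. Gathering near one orbit

Let $x_0$ be the shape in which all poses coincide. The next construction starts from the circle-center variables of [3]. It then delays the team at a saddle-node on an invariant circle, while all other errors decay.

**Lemma 5.** *Let $\mathcal G$ be rooted, and let every agent have a neighbor. Given $\mathbb P$ and $\beta$, there are a compact set $\mathcal K$ with $\mathbb P(\mathcal K)>1-\beta$ and steering laws $F^\varepsilon$, depending smoothly on small $\varepsilon\ge0$, with the following properties.*

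*a) Under $F^0$, every orbit from $\mathcal K$ converges to $x_0$.*

*b) The law $F^0$ has a solution $x^-(t)$, $t\le0$, that tends to $x_0$ as $t\to-\infty$, has nonzero inputs, and has only fresh times.*

*c) Let $x\in\mathcal K$ and $t_1\le0$. Let $O$ be a neighborhood of $x^-(t_1)$. Let $O'$ be an open set containing $x_0$, the forward $F^0$-orbit of $x$, and $x^-((-\infty,t_1])$. For all sufficiently small $\varepsilon>0$, the $F^\varepsilon$-orbit of $x$ reaches $O$ without leaving $O'$.*

*Proof.* Rescale length and time together so that $u_{\max}>2$. Choose a spanning tree directed toward a root, labeled $1$, and choose $q\in\mathcal N_1$. For $k\ne1$ with parent $j$, put $\chi_k=\chi_{kj}$ and
$$E_k(\omega)=p_{kj}+\frac i\omega(e^{i\chi_k}-1),\qquad E_k=E_k(1).$$
The pairs $(E_k,\chi_k)$ are global coordinates on $\mathcal X$. With $v_k=u_k-1$, equation (2) becomes
$$\dot E_k=-i(1+v_k)E_k+v_k-v_je^{i\chi_k},\qquad \dot\chi_k=v_j-v_k.\tag{12}$$

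**Step 1: An attracting circle of equilibria.** Let $\sigma=\frac12\tanh$. Put $\iota_q=0$, and $\iota_k=1$ for $k\ne1,q$. Consider the law
$$v_1=0,\qquad v_k=-\sigma(\Re E_k-\iota_k\sin\chi_k)\quad(k\ne1).\tag{13}$$
Let $\Lambda$ be the set on which all $E_k$ vanish and $\chi_k=0$ for $k\neq1,q$. It is a circle of equilibria parametrized by $\chi_q$.

The linearization is block triangular along the tree. The block of agent $q$ has characteristic polynomial $s(s^2+s/2+1)$. Each other block has the Hurwitz polynomial $s^3+s^2+s+1/2$. Thus Lemma 2 applies to $\Lambda$. At $(E_k,\chi_k)=(0,\pi)$ with $\iota_k=1$, the polynomial is instead $s^3+s-1/2$, which has a positive root.

We show by induction along the tree that almost every orbit converges to a point of $\Lambda$. Assume that the coordinates of the ancestors of $k$ converge, and that $v_j$ decays exponentially. The function $V=\frac12|E_k|^2+\iota_k(1-\cos\chi_k)$ satisfies
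$$\dot V=v_k(\Re E_k-\iota_k\sin\chi_k)+v_j\big(\iota_k\sin\chi_k-\langle E_k,e^{i\chi_k}\rangle\big).$$
The first term is nonpositive. The second is at most $|v_j|(1+\sqrt{2V})$ in absolute value. Hence $V$ is bounded and converges.

The limit set of $(E_k,\chi_k)$ is connected and invariant for the limit system with $v_j=0$ [21]. On this set $V$ is constant, so $v_k=0$. Then $\dot E_k=-iE_k$ while $\Re E_k=\iota_k\sin\chi_k$ is constant. It follows that $E_k=0$ and $\iota_k\sin\chi_k=0$.

If $\iota_k=1$, convergence to $(0,\pi)$ means that the subsystem formed by $k$ and its ancestors converges to an equilibrium with an unstable eigenvalue. By the center-stable manifold theorem [22], applied to a countable cover of such equilibria, this happens only on a null set. In the remaining cases, the Hurwitz blocks make $v_k$ decay exponentially, and so $\chi_k$ converges. This completes the induction.

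Choose a compact set $\mathcal K$ in the region of attraction of $\Lambda$ with $\mathbb P(\mathcal K)>1-\beta$. By compactness and Lemma 2, $\mathcal K$ is attracted to the persistent circle under all sufficiently small perturbations. That circle is a graph over $\chi_q$.

**Step 2: Making the circle visible to all agents.** By (2), an equilibrium shape near $\Lambda$ has a common turn rate $\omega$ near $1$, and $E_k(\omega)=0$ for all $k\ne1$. For an agent with $\iota_k=1$, law (13) then requires
$$\omega-1=\sigma\big((2-1/\omega)\sin\chi_k\big).$$
This has a unique small solution $\chi_k=h(\omega)$, which is smooth and satisfies $h(1)=0$.

Put $\Omega(\chi)=1+\varepsilon_1\sin\chi$. Let $l$ be the number of agents strictly between $q$ and the root in the tree. For small $\varepsilon_1$, the map $\chi\mapsto\chi+l\,h(\Omega(\chi))$ is a diffeomorphism of the circle. Let $\hat\chi$ be the value of its inverse at $\theta_1-\theta_q$, which the root measures. Define $F^\varepsilon$ by changing two of the laws (13):
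$$u_q=\Omega(\chi_q)-\sigma\big(\Re E_q(\Omega(\chi_q))\big),\qquad u_1=\Omega(\hat\chi)+\varepsilon_2(1-\cos\hat\chi)+\varepsilon.\tag{14}$$
This reduces to (13) when the three parameters vanish.

Fix a small $\varepsilon_1>0$. For $\varepsilon_2=\varepsilon=0$, the persistent circle consists of the equilibria just described with $\omega=\Omega(\chi_q)$. On its arc $|\chi_q|\le1$, every turn rate $u_k$ has a positive derivative with respect to $\chi_q$. By the $C^1$ continuity in Lemma 2, we can fix $\varepsilon_2>0$ so small that this remains true for $F^0$.

We now find all equilibria of $F^\varepsilon$ near $\Lambda$. Write $\Omega=\Omega(\chi_q)$. The law of agent $q$ gives
$$|\omega-\Omega|\le\frac{|\omega-\Omega|}{2\omega\Omega},$$
so $\omega=\Omega$. Then $\hat\chi=\chi_q$, and the law of the root gives $\varepsilon_2(1-\cos\chi_q)+\varepsilon=0$. Thus $x_0$ is the only such equilibrium for $\varepsilon=0$, and there is none for $\varepsilon>0$.

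**Step 3: Conclusions.** For $\varepsilon=0$, the invariant circle consists of $x_0$ and one orbit that tends to $x_0$ in both time directions. Lemma 2 now gives a).

Let $x^-$ be an initial part of this orbit within $|\chi_q|\le1$. Along it, each $u_k$ is positive and has a nonzero time derivative. Since $u_k$ is a smooth function of the view $y_k$, every time is fresh. This gives b).

For c), fix a small $\rho>0$ and a time at which the $F^0$-orbit of $x$ is within $\rho$ of $x_0$. For small $\varepsilon$, the $F^\varepsilon$-orbit follows it closely until that time. By Lemma 2, it afterwards stays within $O(\rho)$ of an orbit on the perturbed circle that starts within $O(\rho)$ of $x_0$. The constants do not depend on $\varepsilon$.

The perturbed circle has no equilibrium. By continuity of the vector field at $x^-(t_1)$, it is traversed in the direction of $x^-$. The orbit on it therefore runs close to the arc from $x_0$ to $x^-(t_1)$ until it arrives near the latter point. Taking $\rho$ small, and then $\varepsilon$ small, proves c). ∎

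### C. Transfer to the formation

**Lemma 6.** *Let $x^-(t)$, $t\le0$, and $x^+(t)$, $t\ge0$, be solutions of two steering laws. Suppose that both have $0$ as a fresh time and have nonzero inputs there. Suppose also that, for each $k$, the closures $H_k^-$ and $H_k^+$ of their views are disjoint compact sets, each a countable union of smooth images of intervals.*

*Then there are $T>0$ and a smooth solution $\bar x$ of (1) on $\mathbb R$ that equals $x^-(t)$ for $t\le0$, equals $x^+(t-T)$ for $t\ge T$, and has every $t\in[0,T]$ as a fresh time.*

*Proof.* Choose poses representing $x^-(0)$ and $x^+(0)$. Join the two poses of each agent by segments and arcs of curvature $\pm u_{\max}/2$ [23]. Append closed loops, each made of two half-circles and two segments of adjustable length, so that all paths have the same length $T$.

Approximate the inputs in $L^1$ by smooth admissible inputs that have only simple zeros and join the given inputs smoothly at both ends. By (5) and the implicit function theorem, the small errors in the final poses can be corrected by small perturbations supported inside a half-circle. This gives a smooth connecting motion.

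Near $t=0$, some coordinate of each view has a nonzero derivative. Together with the freshness of $0$ for $x^-$, this shows that $y_k((0,\tau])$ avoids $H_k^-\cup H_k^+$ for small $\tau$. The same holds near $T$, and both facts persist under small perturbations.

On $[\tau,T-\tau]$, the conditions $\dot y_k(t)=0$ and $y_k(t)\in H_k^-\cup H_k^+$ have codimension at least two. Lemma 1 with $m=1$ removes them. Now each $y_k$ is an immersion on $[0,T]$ and avoids $H_k^\pm$ on $(0,T)$.

Consequently, $y_k(t)\ne y_k(t')$ whenever the distinct times $t,t'\in[0,T]$ are close to each other, or one of them is close to an endpoint. All these properties persist under small perturbations. The remaining pairs lie in a compact set of pairs of distinct interior times. There the condition $y_k(t)=y_k(t')$ has codimension at least three, and Lemma 1 with $m=2$ removes it. ∎

*Proof of Theorem 2.* Statement iii) clearly implies i).

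Assume i). Readability holds with $f_k=F_k$. Suppose that $\mathcal G$ is not rooted. Choose agents $k$ and $j$ in two different components without outgoing edges. Displace the component of $j$ by an arbitrarily small rigid motion $g$ such that $\Gamma_k(0)^{-1}g\,\Gamma_j(0)$ is not on the compact curve $\{\Gamma_k(t)^{-1}\Gamma_j(t)\}$. Each of the two components continues along its own copy of $\mathcal C$. This relative pose therefore recurs at every multiple of $L$, and the shape does not converge to $\mathcal O$. This contradiction proves ii).

Assume ii), and take $\beta<1$. Let $F^{\rm loc},x^+$ be given by Lemma 4, and let $F^\varepsilon,\mathcal K,x^-$ be given by Lemma 5. In the formation, every agent has a neighbor at a different point. Hence $y_k(x_0)$ is not on the curve $Y_k$. Choose $x^+$ close to $\mathcal O$, and shorten $x^-$ so that it stays close to $x_0$. Then $H_k^-$ and $H_k^+$ are disjoint, and Lemma 6 gives a motion $\bar x$, with views $\bar y_k$ and inputs $\bar u_k$.

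*Storing the motion.* Let $B_k$ be a smooth function that equals $F_k^0$ near $H_k^-$ and $F_k^{\rm loc}$ near $H_k^+$. The difference $\bar u_k(t)-B_k(\bar y_k(t))$ is smooth and vanishes outside $[0,T]$.

By freshness, each point of $\bar y_k([0,T])$ has a neighborhood that the whole curve $\bar y_k$ meets only in one embedded arc, traversed once. A partition of unity therefore gives a smooth function $D_k$ with
$$D_k(\bar y_k(t))=\bar u_k(t)-B_k(\bar y_k(t))\qquad\text{for all }t\in\mathbb R.$$
Freshness also shows that $\bar y_k([0,T])$ avoids the curve $Y_k$, so $D_k$ can be taken to vanish near $Y_k$.

Compose $B_k+D_k$ with a smooth saturation that is the identity near the closure of the range of $\bar u_k$. This gives a steering law $\bar F$ that has $\bar x$ as a solution and equals $F^{\rm loc}$ near $\mathcal O$.

*Localizing the stored law.* Let $Z_k$ be the closure of $\bar y_k([0,\infty))$. This compact set does not contain $y_k(x_0)$, and it is a countable union of smooth curves. Since $y_k$ is a submersion onto a space of dimension at least three, $y_k^{-1}(Z_k)$ has codimension at least two. The initial shapes whose $F^0$-orbits meet this set therefore form a null set.

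By Lemma 5a), for almost every $x\in\mathcal K$ the views along the forward $F^0$-orbit keep a positive distance from the sets $Z_k$. Choose $\rho>0$ so small that this distance exceeds $2\rho$ on a set $\mathcal K'\subset\mathcal K$ with $\mathbb P(\mathcal K')>1-\beta$.

Take smooth cutoffs $0\le w_k\le1$ that equal one near $Z_k$ and vanish at distance at least $\rho$ from $Z_k$. The final law is
$$\hat F_k^\varepsilon=w_k\bar F_k+(1-w_k)F_k^\varepsilon.\tag{15}$$
It obeys the turn-rate limit and equals $F^{\rm loc}$ on a neighborhood of $\mathcal O$ that does not depend on $\varepsilon$. This proves the local assertions of iii).

*The region of attraction.* The motion $\bar x$ is a solution of $\hat F^0$. Indeed, $w_k=1$ along it for $t\ge0$, while $\bar F_k=F_k^0$ along it for $t\le0$.

Choose $t_1<0$ so that the views of $x^-((-\infty,t_1])$ stay farther than $2\rho$ from the sets $Z_k$. This is possible because the views of $x_0$ do. Under $\hat F^0$, the point $x^-(t_1)$ enters in finite time an open, positively invariant neighborhood of $\mathcal O$ in which only $F^{\rm loc}$ acts and all orbits converge. By continuous dependence, a fixed neighborhood $O$ of $x^-(t_1)$ is attracted to $\mathcal O$ under $\hat F^\varepsilon$ for all small $\varepsilon$.

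Let $O'$ be the set of shapes whose views are all farther than $\rho$ from the sets $Z_k$. On $O'$ we have $\hat F^\varepsilon=F^\varepsilon$. By Lemma 5c), each $x\in\mathcal K'$ reaches $O$, and hence converges to $\mathcal O$, for all sufficiently small $\varepsilon>0$. Apply Fatou's lemma along a sequence $\varepsilon\to0$. The region of attraction then has probability greater than $1-\beta$ for some $\varepsilon>0$. ∎

The gathering stage assigns different roles to the agents. For local stability, one common law often suffices.

**Corollary 2.** *Suppose that the balanced pattern is readable on a rooted circulant digraph, and that $\gcd(N,L/P)=1$. Then $\mathcal O$ can be made locally exponentially stable, with any rate, by one function $F$ used by all agents.*

*Proof.* Order the neighbors by index difference. Then $Y_k=Y(\cdot+a_k)$ for one curve $Y$, and a common function $f$ serves in Definition 1. Modulo $P$, the offsets are the distinct multiples of $P/N$.

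Shrink $J$ to length less than $P/N$, and add all $N$ modifications from Lemma 4 to $f$. During $[t_0,t_0+P/N]$, agent $k$ meets only the $k$th modification. The transverse transition map over this interval can thus be made arbitrarily small. The maps over the other $N-1$ intervals of the period are obtained from it by cyclic relabeling, so their product is small too. ∎

## V. Bounds on the Trajectories

Convergence of the shape alone would still allow the team to drift in the plane. The next theorem excludes this.

**Theorem 3.** *Fix a law as in Theorem 2iii). For every initial condition whose shape is attracted to $\mathcal O$, there are $\varphi,s\in\mathbb R$, $w\in\mathbb C$ and $M\ge0$ such that*
$$\big|r_k(t)-w-e^{i\varphi}\gamma_k(t+s)\big|\le Me^{-\lambda t}\qquad\text{for all }k\text{ and }t\ge0.\tag{16}$$
*Near $\mathcal O$, one can take $M=C\operatorname{dist}(x(0),\mathcal O)$, with $C$ depending on the law. In particular, for every $\delta>0$, teams that start sufficiently close to $\mathcal O$ remain within distance $\delta$ of the fixed curve $w+e^{i\varphi}\mathcal C$.*

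*Proof.* An exponentially stable periodic orbit has an asymptotic phase [24]. Thus, for some $s$,
$$\operatorname{dist}\big(x(t),x^*(t+s)\big)\le M_1e^{-\lambda t},$$
where $M_1=O(\operatorname{dist}(x(0),\mathcal O))$ near $\mathcal O$. Smoothness of the law gives $u_1(t)-\kappa_1(t+s)=O(M_1e^{-\lambda t})$.

By integration, $\theta_1(t)-\mu_1(t+s)$ tends to a limit $\varphi$, with an error of the same order. The derivative of $r_1(t)-e^{i\varphi}\gamma_1(t+s)$ then has this order too. A second integration gives $w$ and proves (16) for $k=1$. The estimate on the shape extends it to the other agents. ∎

**Remark 1.** If the offsets are distinct, the agents of the formation keep a minimum distance $d_0>0$ from each other. By (16), the actual agents keep a distance of at least $d_0-2M$. No collision therefore occurs from initial conditions near $\mathcal O$.

## VI. An Example: Polar Roses

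Consider the rose $R(\phi)=1+\epsilon\cos m\phi$, with an integer $m\ge2$, rescaled to perimeter $2\pi$. Let $N>m$ balanced agents each see only the next one. In the $C^1$ norm,
$$\mu(s)=\frac\pi2+s+\epsilon c\sin ms+O(\epsilon^2),\qquad c=\frac{m^2-1}{m}.$$
Place an agent and its neighbor at $s-\alpha$ and $s+\alpha$, where $\alpha=\pi/N$. Their relative pose $(p,\chi)$ satisfies
$$\chi=2\alpha+2\epsilon c\sin m\alpha\,\cos ms+O(\epsilon^2),$$
$$\Im(e^{-i\chi/2}p)=\epsilon c\sin ms\int_{-\alpha}^{\alpha}\cos t\,(\cos mt-\cos m\alpha)\,dt+O(\epsilon^2).$$

Since $m\alpha<\pi$, both $\sin m\alpha$ and the integral are positive. After translation and division by $\epsilon$, these two coordinates of the view are $C^1$-close to an ellipse, traversed once in the period $2\pi/m$. The view is therefore an embedding for all small $\epsilon>0$, and Theorem 2iii) applies on the directed ring.

This covers sufficiently shallow roses with six petals and seven agents, the numbers simulated in [1]. Since $\gcd(7,6)=1$, a single cyclic pursuit law stabilizes such a formation locally. The particular amplitude $\epsilon=0.1$ used in [1] is not certified by this expansion.

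## VII. Conclusion and Further Remarks

For analytic, non-circular, simple closed curves prescribed up to a rigid motion, and for $u_{\max}>\max|\kappa|$, we characterized the curve-phase patterns that memoryless feedback of relative poses can stabilize. On a rooted digraph, every pattern that such feedback can maintain can also be stabilized exponentially. This includes the balanced pattern of sufficiently many agents on an undirected ring, for every such curve, and it excludes the synchronized pattern.

Several limitations remain. The law depends on the curve, the pattern, the graph and the distribution of initial conditions. Its probability of convergence is arbitrarily close to one, and we have not proved that one can be attained. The proof gives no bound on the gains or on the duration of the transient, and both may be large. The gathering stage passes near a shape in which all agents coincide, so collision avoidance is guaranteed only near the formation. Quantitative designs with a safety distance, and the limiting case $u_{\max}=\max|\kappa|$, are natural next problems.

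## References

[1] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories and control saturation," arXiv:2110.07248, 2021.

[2] E. W. Justh and P. S. Krishnaprasad, "Equilibria and steering laws for planar formations," *Syst. Control Lett.*, vol. 52, 2004.

[3] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Autom. Control*, vol. 52, 2007; "Stabilization of planar collective motion with limited communication," vol. 53, 2008.

[4] J. A. Marshall, M. E. Broucke, and B. A. Francis, "Formations of vehicles in cyclic pursuit," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] M. I. El-Hawwary and M. Maggiore, "Distributed circular formation stabilization for dynamic unicycles," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] Z. Yao, Y. Yao, and X. Hu, "An emergence-oriented approach to circular formation," arXiv:2506.05157.

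[7] K. S. Galloway, E. W. Justh, and P. S. Krishnaprasad, "Symmetry and reduction in collectives: Low-dimensional cyclic pursuit," *Proc. R. Soc. A*, vol. 472, 2016.

[8] D. A. Paley, N. E. Leonard, and R. Sepulchre, "Stabilization of symmetric formations to motion around convex loops," *Syst. Control Lett.*, vol. 57, 2008.

[9] F. Zhang and N. E. Leonard, "Coordinated patterns of unit speed particles on a closed curve," *Syst. Control Lett.*, vol. 56, 2007.

[10] W. Yao, H. García de Marina, Z. Sun, and M. Cao, "Distributed coordinated path following using guiding vector fields," arXiv:2103.12372.

[11] D. Vela Calcerrada, J. Bautista Villar, J. Hinojosa Hidalgo, and H. García de Marina, "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

[12] N. Ryzhov Rando, J. Hinojosa Hidalgo, J. Bautista Villar, and H. García de Marina, "Path following for formations: Guiding vector fields in relative coordinates," arXiv:2612.40231.

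[13] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[14] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[15] Z. Sun, "A time-varying matrix solution to the Brockett decentralized stabilization problem," arXiv:2303.15924.

[16] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Syst.*, vol. 17, 2005.

[17] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," *Indiana Univ. Math. J.*, vol. 21, 1971.

[18] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[19] E. Calabi, P. J. Olver, C. Shakiban, A. Tannenbaum, and S. Haker, "Differential and numerically invariant signature curves applied to object recognition," *Int. J. Comput. Vis.*, vol. 26, 1998.

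[20] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS, 1965.

[21] L. Markus, "Asymptotically autonomous differential systems," in *Contributions to the Theory of Nonlinear Oscillations III*. Princeton Univ. Press, 1956.

[22] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[23] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[24] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.
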